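# SHARP LAST-ITERATE RATES FOR ITERATED INTEGRAL MEANS OF NONEXPANSIVE SEMIGROUPS IN HILBERT SPACES, AND ACCELERATION BY DECREASING AVERAGING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=(1-b_n)x_n+\frac{b_n}{s_n}\int_0^{s_n}S(t)x_n\,dt$ for a nonexpansive semigroup in a real Hilbert space, started within distance one of a common fixed point. In three regimes, we determine up to absolute constants the worst case of the residual $\max_{t\le h}\|x_{N+1}-S(t)x_{N+1}\|$. Put $\sigma^2=\sum_{n\le N}b_ns_n^2$. If all $s_n\le h$, the order is $\min\{1,h/\sigma\}$, however irregular the parameters are. If $b_n=1$ and $\{s_n\}$ is nondecreasing, the order is $\min\{1,\sqrt{h\max\{h,s_N\}}/\sigma\}$, which is at least $\sqrt{h/\Theta}$ when the total averaging time is at most $\Theta$ and $\Theta\ge h$. If $b_n=1$ and $s_n=\Theta/(2n^2)$, the order is $h/\Theta$ once $N\ge\sqrt{\Theta/h}$, and no parameters with total time at most $\Theta$ give a better order.

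**Keywords.** Asymptotic regularity; Fixed point; Integral mean; Last-iterate rate; Nonexpansive semigroup.

**2020 Mathematics Subject Classification.** 47H09, 47H20, 47J25, 65J15.

## 1. Introduction

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\Gamma=\{S(t):t\ge0\}$ be a strongly continuous semigroup of nonexpansive self-mappings of $D$. Throughout, its set $\mathrm{Fix}(\Gamma)$ of common fixed points is assumed to be nonempty. Many methods for finding such a point use the integral mean
$$M_sx=\frac1s\int_0^sS(t)x\,dt.$$
We measure their progress by the residual
$$\Delta_h(x)=\max_{0\le t\le h}\|x-S(t)x\|,\qquad h>0,$$
which vanishes exactly on $\mathrm{Fix}(\Gamma)$.

Following the ergodic theorem of Baillon and Brezis [2] and the work of Shimizu and Takahashi [12], it is customary to let the averaging times tend to infinity. Recently, Bnouhachem [3] proposed an algorithm whose last step is
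$$v_n=\mu_nu_n+(1-\mu_n)M_{s_n}u_n,\qquad x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\delta_nv_n.\tag{1.1}$$
Here $g$ is a contraction, the coefficients lie in $[0,1]$ with $\alpha_n+\beta_n+\delta_n=1$, and $u_n$ is obtained from $x_n$ by an inertial step and an extragradient step for a variational inequality. The only stated condition on the averaging times is $0<s_n<\infty$, although the proof uses a lemma about $s\to\infty$. The rates discussed in [3, Remark 4.1] do not involve these times. This leads to the following question.

*If the averaging times are free, how does the residual of the last iterate depend on them, and how should a given total averaging time be divided among the steps?*

The closest quantitative results concern a single operator. For the Krasnosel'skii–Mann iteration of one nonexpansive mapping, the residual bound $O\big((\sum b_n(1-b_n))^{-1/2}\big)$ holds in every normed space [7], and an inexact version is given in [4]. These bounds apply to a fixed mean $M_s$, whose fixed points were studied by Suzuki [14]. Kohlenbach and Koutsoukou-Argyraki [10] obtained rates for semigroups by iterating one fixed combination of two members of $\Gamma$. For the proximal point algorithm with steps $\lambda_n$, Brezis and Lions [6] obtained the rate $(\sum\lambda_n^2)^{-1/2}$, using the fact that its residual never increases.

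When $s_n$ varies, the mappings $M_{s_n}$ are different and need not commute. Moreover, one averaging step can multiply $\Delta_h$ by an arbitrarily large factor (Example 5.2). We know of no earlier sharp last-iterate bound in this situation.

In this paper, we prove the following.

- For arbitrary relaxation parameters and arbitrary times $s_n\le h$, the Brezis–Lions rate holds, is sharp, and is stable under errors (Theorem 4.1).
- For unrelaxed means with nondecreasing times, we find the exact order. With total time at most $\Theta$, where $\Theta\ge h$, it is never better than $\sqrt{h/\Theta}$ (Theorem 4.2).
- The decreasing times $s_n=\Theta/(2n^2)$, with relaxation parameters bounded away from zero, attain the optimal order $h/\Theta$ (Theorem 4.3).

Other ways to accelerate are known. Halpern anchoring gives an $O(1/N)$ residual for one mapping [11], and restarted averaging gives linear rates under sharpness [1]. Theorem 4.3 needs neither an anchor nor sharpness, and its schedule does not depend on $h$. Our results concern the semigroup residual. In the application to (1.1), the other steps enter as errors (Corollary 4.1).

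Our main tool is a discrete maximum principle. It draws on the two-index estimates of Kobayashi [9], the random-walk viewpoint of [7], and the concave barriers of Ishii and Lions [8]. Near the diagonal, where the barrier argument fails, we use the variance dissipated by averaging.

## 2. Preliminaries

The letters $C$ and $c$ denote positive absolute constants. We have not optimized them, and our upper constants are very large.

**Lemma 2.1.** [5, Chapters III and IV] *The semigroup $\Gamma$ is generated by a maximal monotone operator $A$ with $\overline{\operatorname{dom}A}=D$ and $A^{-1}0=\mathrm{Fix}(\Gamma)$. For $v\in Ay$, $x\in D$ and $0\le t_1\le t_2$,*

(i) *$\|S(t_2)y-S(t_1)y\|\le(t_2-t_1)\|v\|$, and $A(S(t_1)y)$ contains a vector of norm at most $\|v\|$;*

(ii) *$\|S(t_2)x-y\|^2-\|S(t_1)x-y\|^2\le-2\int_{t_1}^{t_2}\langle v,S(t)x-y\rangle\,dt$.*

*Conversely, every maximal monotone operator $A$ generates a nonexpansive semigroup on $\overline{\operatorname{dom}A}$, and every Lipschitz curve satisfying $-\dot u\in Au$ almost everywhere is an orbit of it.*

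Put $J_\lambda=(I+\lambda A)^{-1}$ and $r_\lambda(x)=\|x-J_\lambda x\|$. Recall from [5, Chapter II] that $(x-J_\lambda x)/\lambda\in A(J_\lambda x)$, that $r_\lambda$ is $1$-Lipschitz, and that $r_\lambda(x)/\lambda$ is nonincreasing in $\lambda$. The next estimates are of a standard kind.

**Lemma 2.2.** *Let $x\in D$ and $h,s,t,\lambda>0$. Then*

(a) *$\Delta_h(x)\le3r_h(x)$ and $r_\lambda(x)\le(1+\lambda/t)\Delta_t(x)$;*

(b) *$r_\lambda(M_sx)\le3\sqrt{\lambda/s}\,\|x-M_sx\|$ if $\lambda\le s$;*

(c) *$r_s(M_sx)^2\le40V$, where $V=\frac1s\int_0^s\|S(t)x-M_sx\|^2dt$.*

*Proof.* The first inequality follows by comparing the orbits of $x$ and $J_hx$ and using Lemma 2.1(i). For $z\in H$, put $p=z-J_\lambda z$ and $a(t)=S(t)x-z$. Lemma 2.1(ii) gives
$$\frac2\lambda\int_{t_1}^{t_2}\langle p,p+a(t)\rangle\,dt\le\|p+a(t_1)\|^2-\|p+a(t_2)\|^2.\tag{2.1}$$

For $z=x$ and $[t_1,t_2]=[0,t]$, we get $\frac t\lambda\|p\|(\|p\|-\Delta_t(x))\le\|p\|\Delta_t(x)$. This completes (a).

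For $z=M_sx$ and $[t_1,t_2]=[0,s]$, we get $\sqrt{2s/\lambda}\,\|p\|\le\|p\|+\|x-M_sx\|$. This gives (b).

Finally, take $z=M_sx$ and $\lambda=s$, and average (2.1) over $t_1\in[0,s/2]$ and $t_2\in[s/2,s]$. The integrand acquires a weight with values in $[0,1]$ and integral $s/2$. Hence
$$\|p\|^2-2\|p\|\sqrt V\le4\|p\|\sqrt V+2V,$$
so $\|p\|^2\le(3+\sqrt{11})^2V\le40V$. □

## 3. The Method and Its Properties

**Algorithm 3.1.**

**Step 0.** Choose $x_1\in D$, times $s_n>0$ and relaxation parameters $b_n\in(0,1]$.

**Step 1.** For $n\ge1$, compute
$$x_{n+1}=W_nx_n+e_n,\qquad W_n=(1-b_n)I+b_nM_{s_n},$$
where $e_n$ is an error such that $x_{n+1}\in D$.

We call the iteration *exact* if all $e_n=0$. We write
$$R=\operatorname{dist}(x_1,\mathrm{Fix}(\Gamma)),\qquad w_n=b_ns_n^2,\qquad\sigma_N^2=\sum_{n=1}^Nw_n.$$

**Remark 3.1.** Let $T_n$ be a random variable that equals $0$ with probability $1-b_n$ and is otherwise uniform on $[0,s_n]$. Then $W_nx=\mathbb E\,S(T_n)x$, so $W_n$ is nonexpansive. Moreover,
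$$m_n:=\mathbb ET_n=\frac{b_ns_n}2,\qquad\frac{w_n}{12}\le\operatorname{Var}T_n\le\mathbb ET_n^2=\frac{w_n}3.$$
For the exact iteration, put $V_n=\mathbb E\|S(T_n)x_n-x_{n+1}\|^2$. Then
$$\mathbb E\|S(T_n)x_n-z\|^2=\|x_{n+1}-z\|^2+V_n\qquad(z\in H).\tag{3.1}$$

**Lemma 3.1.** *Suppose that the iteration is exact and all $s_n\le1$. Let $v\in Ay$ and $i\le j$. Then*

(a) *$\|S(s)x_j-y\|\le\|x_i-y\|+\big(s+\sum_{k=i}^{j-1}m_k\big)\|v\|$ for all $s\ge0$;*

(b) *there are $y'$ and $v'\in Ay'$ with $\|v'\|\le\|v\|$ and $\|x_j-y'\|^2\le\|x_i-y\|^2+\frac13\|v\|^2\sum_{k=i}^{j-1}w_k$;*

(c) *$w_n\,r_1(x_{n+1})^2\le41V_n$ for every $n$.*

*Proof.* Part (a) follows by induction from $\|S(t)x-y\|\le\|x-y\|+t\|v\|$.

For (b), observe that
$$\mathbb E\|x_{i+1}-S(T_i)y\|^2=\|W_ix_i-W_iy\|^2+\mathbb E\|S(T_i)y-W_iy\|^2\le\|x_i-y\|^2+\frac{w_i}3\|v\|^2.$$
Thus some point $S(t)y$ satisfies this bound. Apply Lemma 2.1(i) and repeat.

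For (c), put $a=\|x_n-M_{s_n}x_n\|$, and let $V$ be as in Lemma 2.2(c) with $x=x_n$ and $s=s_n$. Then $V_n=b_nV+b_n(1-b_n)a^2$. Since $s_nr_1\le r_{s_n}$, we have
$$s_nr_1(x_{n+1})\le\sqrt{40V}+(1-b_n)a.$$
Square, apply the Cauchy–Schwarz inequality, and multiply by $b_n$. □

We next construct the barrier. Let $\psi(z)=|z|$ for $|z|\ge1$, and $\psi(z)=(1+z^2)/2$ for $|z|\le1$.

**Lemma 3.2.** *Let $\sigma\ge1$, $\ell_0,d\ge0$ and $\ell=\ell_0+82d/\sigma$. For $z\in\mathbb R$ and $\tau\ge0$, put*
$$\Phi(z,\tau)=\ell_0\psi(z)+82d\left[1-\exp\left(-\frac{\psi(z)}\sigma-\frac\tau{40\sigma^2}\right)\right].$$

(a) *The function $\Phi$ is nonnegative, even and $\ell$-Lipschitz in $z$, and $(\ell/40)$-Lipschitz in $\tau$. Also $\Phi(z,0)\le\ell(|z|+1)$.*

(b) *If $\tau\ge\sigma^2-1$, then $\Phi(z,\tau)\ge\ell_0|z|+2d$.*

(c) *Let $0<w\le1$, and let $Y$ be a random variable with $|Y|\le1$, $\mathbb EY=0$ and $w/12\le\mathbb EY^2\le w/3$. Then*
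$$\mathbb E\,\Phi(z+Y,\tau+w)\le\begin{cases}\Phi(z,\tau),&|z|\ge2,\\ \Phi(z,\tau)+\ell w,&|z|<2.\end{cases}$$

*Proof.* Part (a) follows by differentiation and from $1-e^{-a}\le a$.

In (b), the inequality $\psi\ge1/2$ shows that the exponent is at most $-1/40$. It remains to note that $1-e^{-1/40}\ge1/41$ and $\psi(z)\ge|z|$.

For (c), suppose first that $|z|\ge2$. Then $\psi(z+Y)=|z|+\operatorname{sgn}(z)Y$. Since $e^a\ge1+a+a^2/3$ for $|a|\le1$,
$$\mathbb Ee^{\pm Y/\sigma}\ge1+\frac w{36\sigma^2}\ge e^{w/(40\sigma^2)}.$$
This gives the first case.

In general, $\mathbb E\psi(z+Y)\le\psi(z)+w/6$, and $\Phi$ is a concave, nondecreasing, $\ell$-Lipschitz function of $\psi$. By Jensen's inequality and (a), the increase is at most $\ell w(1/6+1/40)\le\ell w$. □

The following estimate is the basis of all our upper bounds. The coefficient of $t\|v\|$ in it is exactly one, which will allow us to apply it repeatedly.

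**Proposition 3.1.** *Let $K=10^5$. Suppose that the iteration is exact and $s_1,\dots,s_N\le L$. Then, for every $v\in Ay$ and every $t>0$,*
$$\Delta_t(x_{N+1})\le(t+KL)\left(\|v\|+\frac{82\|x_1-y\|}{\sigma_N}\right).\tag{3.2}$$

*Proof.* By rescaling time, we may assume $L=1$. Then $w_n\le1$ and $w_n\le2m_n$. Put
$$\sigma=\sigma_N,\qquad\ell_0=\|v\|,\qquad d=\|x_1-y\|,\qquad\ell=\ell_0+82d/\sigma.$$
It suffices to bound $\|x_{N+1}-S(t)x_{N+1}\|$ for each $t$. If $\sigma<1$, Lemma 3.1(b) bounds this quantity by $2(d+\ell_0)+t\ell_0\le(t+2)\ell$. We therefore assume $\sigma\ge1$ and take $\Phi$ from Lemma 3.2.

A *state* is a pair $P=(k,s)$, where either $1\le k\le N$ and $s\in[0,1]$, or $k=N+1$ and $s\in[0,t]$. We call $k$ its index and $s$ its offset. Put $X(P)=S(s)x_k$ and $c_k=\sum_{i<k}m_i$. For two states $P=(k,s)$ and $P'=(k',s')$, define
$$Z=(c_k+s)-(c_{k'}+s'),\qquad\tau=\sum_{i=k}^Nw_i+\sum_{i=k'}^Nw_i.$$
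By compactness, the maximum
$$\Lambda=\max_{P,P'}\big(\|X(P)-X(P')\|-\Phi(Z,\tau)\big)$$
exists. We shall prove $\Lambda\le(K-1)\ell$. Applied to the states $(N+1,t)$ and $(N+1,0)$, this gives (3.2) by Lemma 3.2(a). We may suppose that $\Lambda>8\ell$.

We use two operations on a pair of states.

- A *shift* subtracts $\min\{s,s'\}$ from both offsets. It preserves $Z$ and $\tau$. By nonexpansiveness, it does not decrease $\|X(P)-X(P')\|$.
- A *jump at $i$* replaces a state $(i+1,0)$ by $(i,T_i)$. It changes $Z$ by $\pm(T_i-m_i)$ and increases $\tau$ by $w_i$, so Lemma 3.2(c) applies.

*Step 1. Some maximizing pair has $|Z|<2$.* Choose a maximizing pair with $k+k'$ minimal. After a shift and an exchange of the two states, we may assume $P=(k,0)$.

If $k=1$, Lemma 3.1(a) gives $\|X(P)-X(P')\|\le2d+\ell_0|Z|$, while $\tau\ge\sigma^2$. Lemma 3.2(b) then gives $\Lambda\le0$, a contradiction. Hence $k\ge2$.

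Suppose that $|Z|\ge2$, and perform a jump at $k-1$. The expected distance does not decrease, by convexity of the norm. The expected value of $\Phi$ does not increase, by Lemma 3.2(c). Some value of $T_{k-1}$ therefore gives a maximizing pair with a smaller index sum, again a contradiction.

Denote the parameters of the chosen pair by $Z_*$ and $\tau_*$. Thus $|Z_*|<2$. Put
$$\delta=\|X(P)-X(P')\|=\Lambda+\Phi(Z_*,\tau_*)\ge\Lambda>8\ell.$$

*Step 2. Recent iterates control $\delta$.* Let $j=\min\{k,k'\}$ and $j'=\max\{k,k'\}$. One of the two states has index $j$ and offset at most $1$. Its time $c_j+\text{offset}$ exceeds $c_j$ by at most $1$, so the time of the other state exceeds $c_j$ by at most $3$. In particular,
$$\sum_{i=j}^{j'-1}w_i\le2(c_{j'}-c_j)\le6.\tag{3.3}$$
By Lemma 3.1(a), we also have $\delta\le2\|x_j-y'\|+4\|v'\|$ whenever $v'\in Ay'$. Together with Lemma 3.1(b), this yields
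$$\delta\le2\|x_i-\hat y\|+6\|\hat v\|\qquad\text{if }\hat v\in A\hat y,\quad i\le j,\quad\sum_{n=i}^{j-1}w_n\le2.\tag{3.4}$$

If $\sum_{n<j}w_n<1$, then (3.4) gives $\delta\le2d+6\ell_0$, and $\tau_*\ge\sigma^2-1$. Lemma 3.2(b) gives $\Lambda\le6\ell$, a contradiction. Consequently, there is $q<j$ such that
$$1\le\sum_{n=q}^{j-1}w_n\le2.\tag{3.5}$$

*Step 3. Little variance is dissipated between $q$ and $j$.* For any pair of states, put
$$G=(\Lambda+\Phi(Z,\tau))^2-\|X(P)-X(P')\|^2.$$
Then $G\ge0$, and $G=0$ at the chosen pair. Starting there, alternate shifts and jumps, and stop as soon as one index equals $q$.

Whatever values the jumps take, every $i\in[q,j)$ is used once or twice, every $i\in[j,j')$ is used at most once, and no other index is used. By (3.3) and (3.5), the weights $w_i$ of all jumps add up to at most $10$. Lemma 3.2(a) therefore shows that
$$\Lambda+\Phi(Z,\tau)\le\delta+3\ell$$
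at every pair encountered with $|Z|<2$.

A shift does not increase $G$. Consider a jump at $i$, and let $\Phi'$ be the resulting random value of the barrier. Its variance is at most $\ell^2w_i/3$. Both cases of Lemma 3.2(c) give
$$\begin{aligned}\mathbb E(\Lambda+\Phi')^2&=(\Lambda+\mathbb E\Phi')^2+\operatorname{Var}\Phi'\\&\le(\Lambda+\Phi)^2+(2\delta\ell+8\ell^2)w_i\\&\le(\Lambda+\Phi)^2+3\delta\ell w_i.\end{aligned}$$
By (3.1), the expected squared distance increases by $V_i$. We can therefore choose the value of each jump so that $G$ increases by at most $3\delta\ell w_i-V_i$. Since the final value of $G$ is nonnegative,
$$\sum_{i=q}^{j-1}V_i\le30\,\delta\ell.$$

*Step 4. Conclusion.* By Lemma 3.1(c) and (3.5), some $i\in[q,j)$ satisfies $r_1(x_{i+1})^2\le1230\,\delta\ell$. Apply (3.4) at the index $i+1$, with $\hat y=J_1x_{i+1}$ and $\hat v=x_{i+1}-\hat y$. We obtain $\delta\le8r_1(x_{i+1})$, hence $\delta^2\le78720\,\delta\ell$. Thus $\Lambda\le\delta\le(K-1)\ell$. □

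## 4. Convergence Analysis

For given $s_1,\dots,s_N$ and $b_1,\dots,b_N$, let $\mathcal E_N(h)$ be the supremum of $\Delta_h(x_{N+1})$ for the exact iteration, taken over all $H$, $D$, $\Gamma$ and $x_1$ with $R\le1$. The distance to $\mathrm{Fix}(\Gamma)$ does not increase along the exact iteration, so $\mathcal E_N(h)\le2$.

**Lemma 4.1.** *For all parameters, $\mathcal E_N(h)\ge\frac34\min\{1,h/\sigma_N\}$.*

*Proof.* Take $H=\mathbb C$, $x_1=1$ and $S(t)x=e^{\mathrm i\omega t}x$, where $\omega=1/\max\{h,\sigma_N\}$. We have
$$|\mathbb Ee^{\mathrm i\omega T_n}|\ge\mathbb E\cos\big(\omega(T_n-m_n)\big)\ge1-\omega^2w_n/6.$$
Hence $|x_{N+1}|\ge5/6$. Since $\omega h\le1$, we also have $|1-e^{\mathrm i\omega h}|\ge0.9\,\omega h$. □

**Lemma 4.2.** *Divide $\{1,\dots,N\}$ into consecutive nonempty blocks $I_1,\dots,I_J$, and put*
$$L_j=\max_{n\in I_j}s_n,\qquad\hat\sigma_j^2=\sum_{n\in I_j}w_n,\qquad E_j=\sum_{n\in I_j}\|e_n\|.$$
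*Let $\theta_j=(82KL_j/\hat\sigma_{j+1})^{1/3}$ and $\Pi=\prod_{j<J}(1+\theta_j)^3$. Then, for every $h>0$,*
$$\Delta_h(x_{N+1})\le82\,\Pi\,(h+KL_J)\left(\frac R{\hat\sigma_1}+\sum_{j<J}\frac{E_j}{\hat\sigma_{j+1}}\right)+2E_J.$$

*Proof.* Define
$$\Psi_j(x)=\inf\big\{\|v\|+82\|x-y\|/\hat\sigma_j:\ v\in Ay\big\}.$$
This function is $(82/\hat\sigma_j)$-Lipschitz. Let $\ell_j$ be its value at the iterate that starts block $j$. Then $\ell_1\le82R/\hat\sigma_1$.

Run block $j$ from that iterate without errors, and call the result $\tilde x$. It lies within $E_j$ of the true result. Proposition 3.1 gives $\Delta_t(\tilde x)\le(t+KL_j)\ell_j$ for all $t>0$.

For $j<J$, take $t=KL_j/\theta_j$ and $\lambda=t/\theta_j$. Using $y=J_\lambda\tilde x$ and Lemma 2.2(a), we find
$$\Psi_{j+1}(\tilde x)\le\left(1+\frac{KL_j}t\right)\left(1+\frac t\lambda\right)\left(1+\frac{82\lambda}{\hat\sigma_{j+1}}\right)\ell_j=(1+\theta_j)^3\ell_j.$$
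Therefore $\ell_{j+1}\le(1+\theta_j)^3\ell_j+82E_j/\hat\sigma_{j+1}$. Iterate this inequality. In the last block, use the bound for $\Delta_h(\tilde x)$ and the fact that $\Delta_h$ is $2$-Lipschitz. □

**Theorem 4.1** (bounded times). *Suppose that $s_1,\dots,s_N\le h$, and put*
$$\Sigma_k=\Big(h^2+\sum_{n=k+1}^Nw_n\Big)^{1/2}.$$
*Then Algorithm 3.1 satisfies*
$$\Delta_h(x_{N+1})\le Ch\left(\frac R{\Sigma_0}+\sum_{k=1}^N\frac{\|e_k\|}{\Sigma_k}\right).\tag{4.1}$$
*In particular,*
$$\tfrac34\min\{1,h/\sigma_N\}\le\mathcal E_N(h)\le C\min\{1,h/\sigma_N\}.$$

*Proof.* Rescale time so that $h=1$. If $\sigma_N<1$, then all $\Sigma_k\le\sqrt2$, and (4.1) follows from $\Delta_1(x_{N+1})\le2(R+\sum_k\|e_k\|)$.

Otherwise, form blocks backward from $N$. For $i=0,1,\dots$, let the block of rank $i$ be the shortest next block whose weight $\sum w_n$ is at least $4^i$. When no further block can be formed, attach the remaining indices to the block formed last.

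The block of rank $i$ then has weight between $4^i$ and $6\cdot4^i$, and $\Sigma_k\le3\cdot2^i$ for its indices $k$. In the notation of Lemma 4.2, it follows that

- $\hat\sigma_1\ge\Sigma_0/3$;
- $\hat\sigma_{j+1}\ge\Sigma_k/6$ for $k\in I_j$ and $j<J$;
- $\Sigma_k\le3$ for $k\in I_J$.

Moreover,
$$\Pi\le\prod_{i\ge0}\big(1+(82K\,2^{-i})^{1/3}\big)^3<\infty.$$
Lemma 4.2 gives (4.1), and Lemma 4.1 gives the lower bound. □

Long averaging times behave differently, and rotations are no longer the worst case.

**Theorem 4.2** (nondecreasing times). *Let $b_1=\dots=b_N=1$, and suppose that $s_N=\max_{n\le N}s_n$. Then, for every $h>0$,*
$$c\min\left\{1,\frac{\sqrt{h\max\{h,s_N\}}}{\sigma_N}\right\}\le\mathcal E_N(h)\le C\min\left\{1,\frac{\sqrt{h\max\{h,s_N\}}}{\sigma_N}\right\}.$$
*In particular, if $\sum_{n\le N}s_n\le\Theta$ and $h\le\Theta$, then $\mathcal E_N(h)\ge c\sqrt{h/\Theta}$.*

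*Proof.* Write $s=s_N$ and $\sigma=\sigma_N$. The last assertion follows from $\sigma^2\le s\Theta$. The case $h\ge s$ is contained in Theorem 4.1, so assume $h<s$.

For the upper bound, we first note that $\Delta_s(x_N)\le Cs/\sigma$. If $\sigma_{N-1}\ge s$, this follows from Theorem 4.1. Otherwise $\sigma\le\sqrt2s$, and it follows from $\Delta_s(x_N)\le2$. Lemma 2.2(a) and (b) now give
$$\Delta_h(x_{N+1})\le9\sqrt{h/s}\,\Delta_s(x_N)\le C\sqrt{hs}/\sigma.$$

If $h\ge s/192^2$, the lower bound follows from Lemma 4.1. Suppose that $h<s/192^2$. We construct a semigroup that agrees with a translation group until the middle of the last averaging interval, where the orbit bends.

*Step 1. The linear part.* Let $H=L^2(\mathbb R)\oplus\mathbb R^2$, and let $f_2,f_3$ be the standard basis of $\mathbb R^2$. Let $U(t)=e^{-tA_0}$ act as translation to the right on $L^2(\mathbb R)$ and as the identity on $\mathbb R^2$. Thus $A_0$ is skew-adjoint and acts as differentiation on the first component.

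Let $x_1$ be a positive Gaussian function of norm one such that $|\hat x_1|^2$ is the centered normal density of variance $1/(4\sigma^2)$. Put
$$x_{k+1}=\frac1{s_k}\int_0^{s_k}U(t)x_k\,dt\quad(k<N),\qquad\xi=U(s/2)x_N.$$
By induction, each $x_k$ is symmetric about a point $a_k$ and nonincreasing to the right of it, with $a_{k+1}=a_k+s_k/2$. Translate $x_1$ so that $a_N=-s/2$. Then $\xi$ is even.

The ratio $|\hat\xi(\omega)|^2/|\hat x_1(\omega)|^2$ lies between $1-\omega^2\sigma^2/12$ and $1$. Putting $\rho=\|\xi'\|$, we obtain
$$\rho^2\ge\frac{15}{64\sigma^2},\qquad\|\xi''\|^2\le\frac3{16\sigma^4}.$$
Hence
$$\rho\ge\frac1{3\sigma},\qquad\|\xi''\|\le\frac\rho s.\tag{4.2}$$

Put $f_1=-\xi'/\rho$ and $\eta=(f_1+f_2)/\sqrt2$. Let $\mathcal P$ consist of $0$, the points $U(t)x_k$ with $k<N$ and $0\le t\le s_k$, and the points $U(t)x_N$ with $0\le t\le s/2$. Since $s_k\le s$, every nonzero function in $\mathcal P$ has its center in $(-\infty,0]$. The function $f_1$ is odd and nonnegative on $(0,\infty)$. Therefore
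$$\langle\eta,x\rangle=\frac1{\sqrt2}\int_0^\infty f_1(a)\big(x(a)-x(-a)\big)\,da\le0\qquad(x\in\mathcal P).\tag{4.3}$$

*Step 2. The bend.* The operator
$$A_1x=A_0x+\langle x,A_0\eta\rangle\eta-\langle x,\eta\rangle A_0\eta$$
is skew-adjoint, and $A_1\eta=0$. Define
$$u(t)=\begin{cases}U(t)x_N,&0\le t\le s/2,\\ e^{-(t-s/2)A_1}\xi,&s/2\le t\le s,\end{cases}\qquad\bar u=\frac1s\int_0^su(t)\,dt.$$
On $[s/2,s]$, we have $\langle u,\eta\rangle=0$ and
$$-\dot u=A_0u+\nu\eta,\qquad\nu(t)=\langle u(t),A_0\eta\rangle.$$
There the speed is $\|A_1\xi\|=\rho/\sqrt2$, and $\nu(s/2)=\rho/\sqrt2$. By (4.2), $\|A_0\eta\|\le1/(\sqrt2s)$. Thus $|\nu-\rho/\sqrt2|\le\rho/4$, and so $\rho/3\le\nu\le\rho$.

The coordinate $\langle u,f_2\rangle$ vanishes on $[0,s/2]$ and has derivative $-\nu/\sqrt2\in[-\rho,-\rho/5]$ afterward. For $0\le a\le s/2$, Taylor's formula and (4.2) give $\langle u(s/2-a),\eta\rangle\le-\rho a/2$. Consequently,
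$$\langle u(t),f_2\rangle\ge-\frac{\rho s}2,\qquad\langle\bar u,f_2\rangle\le-\frac{\rho s}{40},\qquad\langle\bar u,\eta\rangle\le-\frac{\rho s}{16}.\tag{4.4}$$
The curve $u$ is continuous in the graph norm of $A_0$, with $\|A_0u\|\le2\rho$. Hence $\bar u\in\operatorname{dom}A_0$ and $\|A_0\bar u\|\le2\rho$.

*Step 3. The generator.* Put
$$\kappa=\frac\rho{24},\qquad\epsilon=\frac{\rho\sqrt{hs}}{32},\qquad y=\bar u+\epsilon f_3,\qquad\zeta=-\kappa f_2-\frac\epsilon hf_3.$$
Consider the pairs
$$(x,A_0x)\quad(x\in\mathcal P),\qquad\big(u(t),A_0u(t)+\nu(t)\eta\big)\quad(s/2\le t\le s),\qquad(y,A_0y+\zeta).$$
We claim that they form a monotone set. Since $A_0$ is skew, its terms may be omitted in the verification. The relevant inner products vanish within each of the first two families, and are nonnegative between these families by (4.3). For $x\in\mathcal P$ and $t\in[s/2,s]$, (4.4) gives
$$\langle\zeta,y-x\rangle\ge\frac{\kappa\rho s}{40}-\frac{\epsilon^2}h=\rho^2s\left(\frac1{960}-\frac1{1024}\right)>0$$
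and
$$\langle\zeta-\nu(t)\eta,\,y-u(t)\rangle\ge\left(\frac{\kappa\rho s}{40}-\frac{\epsilon^2}h\right)-\frac{\kappa\rho s}2+\frac{\rho^2s}{48}>0.$$
This proves the claim.

Let $A$ be a maximal monotone extension of this set, and let $\Gamma$ be its semigroup. Since $0\in A0$, we have $R\le1$. By Lemma 2.1, the prescribed curves are orbits of $\Gamma$. The exact iteration therefore produces $x_1,\dots,x_N$ and $x_{N+1}=\bar u$.

*Step 4. The residual.* Put $v=A_0y+\zeta$. Then $J_h(y+hv)=y$, so $r_h(y+hv)=h\|v\|\ge\epsilon$. Also,
$$\|y+hv-\bar u\|=h\|A_0\bar u-\kappa f_2\|\le3h\rho\le\epsilon/2.$$
Hence $r_h(\bar u)\ge\epsilon/2$. Lemma 2.2(a) and (4.2) yield
$$\Delta_h(x_{N+1})\ge\frac\epsilon4=\frac{\rho\sqrt{hs}}{128}\ge\frac{\sqrt{hs}}{384\,\sigma}.\qquad\square$$

We now show that decreasing times avoid this loss.

**Theorem 4.3** (decreasing times). *Let $\Theta>0$, $s_n=\Theta/(2n^2)$ and $b_n\ge b>0$, so that $\sum_ns_n<\Theta$. There is a constant $C_b$, depending only on $b$, such that the exact iteration satisfies*
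$$\Delta_h(x_{N+1})\le C_bR\left(\frac h\Theta+\frac1{N^2}\right)\qquad(N\ge1,\ h>0).\tag{4.5}$$
*The iterates converge strongly to a point $x_\infty$ with $\|x_\infty-S(t)x_\infty\|\le C_bRt/\Theta$ for all $t\ge0$.*

*Conversely, if $h\le\Theta$, every choice of parameters with $\sum_{n\le N}s_n\le\Theta$ has $\mathcal E_N(h)\ge\frac34h/\Theta$.*

*Proof.* Choose $J$ with $2^J\le N+1<2^{J+1}$. Apply Lemma 4.2 to the blocks
$$I_j=\{2^{j-1},\dots,2^j-1\}\quad(j<J),\qquad I_J=\{2^{J-1},\dots,N\}.$$
We have $L_j=2\Theta4^{-j}$ and $\hat\sigma_j^2\ge b\,\Theta^28^{-j-1}$. Therefore
$$\frac{L_j}{\hat\sigma_{j+1}}\le\frac{16}{\sqrt b}\,2^{-j/2}.$$
The numbers $\theta_j$ are dominated by a convergent geometric series, so $\Pi$ is bounded in terms of $b$ alone. Since $\hat\sigma_1\ge\sqrt b\,\Theta/8$ and $L_J\le8\Theta/N^2$, we obtain (4.5).

By (4.5),
$$\|x_{N+2}-x_{N+1}\|\le\Delta_{s_{N+1}}(x_{N+1})=O(N^{-2}).$$
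Hence the iterates converge, and we may pass to the limit in (4.5). The converse follows from Lemma 4.1, because $\sigma_N\le\sum_{n\le N}s_n$. □

**Remark 4.1.** The budget $\Theta$ is fixed in advance, and $x_\infty$ need not be a fixed point. To obtain residuals tending to zero, run successive rounds with $\Theta=2^mh$ and $N=\lceil2^{m/2}\rceil$, for $m=0,1,\dots$. The distance to $\mathrm{Fix}(\Gamma)$ does not increase. At the end of each round, the residual is therefore at most a constant depending on $b$, times $Rh$, divided by the total averaging time used so far.

Finally, we return to (1.1).

**Corollary 4.1.** *Let $D=H$, and let $\{x_n\}$ be a bounded sequence satisfying (1.1) with $\inf_n\delta_n(1-\mu_n)>0$. Suppose that, for some $a>0$ and $0\le2q<p\le1$,*
$$an^{-q}\le s_n\le h,\qquad\alpha_n+\|u_n-x_n\|=O(n^{-p}).$$
*Then $\Delta_h(x_n)=O(n^{q-p/2})$.*

*Proof.* Scheme (1.1) is Algorithm 3.1 with $b_n=\delta_n(1-\mu_n)$ and
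$$\|e_n\|\le\alpha_n\|g(x_n)-x_n\|+\|u_n-x_n\|=O(n^{-p}).$$
Apply (4.1) to the last $m=\lceil N^p/2\rceil$ of the first $N$ steps. For these steps, $\Sigma_k^2\ge a'N^{-2q}(N-k+1)$ with $a'>0$ independent of $N$. Thus
$$\Delta_h(x_{N+1})=O\big(N^q(m^{-1/2}+N^{-p}m^{1/2})\big)=O(N^{q-p/2}).\qquad\square$$

**Remark 4.2.** If the extragradient step of [3] is omitted, then $u_n$ is the inertial point and $\|u_n-x_n\|=o(\alpha_n)$. The iterates are then bounded by the usual contraction estimate, so $\alpha_n=O(n^{-p})$ suffices for the hypotheses on $x_n$ and $u_n$. When that step is present, the bound on $\|u_n-x_n\|$ is an assumption that we have not derived. The restriction $2q<p$ parallels the threshold found by Sulaver [13] for vanishing resolvent parameters.

## 5. Examples

**Example 5.1.** Take $b_n=1$ and $\Theta\ge h$. Table 1 lists the worst-case orders given by Theorems 4.1–4.3. In every row, the total averaging time is of order $\Theta$. In the third row, the constants depend on $p$.

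Table 1: Worst-case residuals for a given total averaging time

| Averaging times | Number of steps | Order of $\mathcal E_N(h)$ |
|---|---|---|
| $s_1=\Theta$ | $1$ | $\sqrt{h/\Theta}$ |
| $s_n=h$ | $\lceil\Theta/h\rceil$ | $\sqrt{h/\Theta}$ |
| $s_n=hn^p$, $p>0$ | $\lceil(\Theta/h)^{1/(p+1)}\rceil$ | $\sqrt{h/\Theta}$ |
| $s_n=\Theta/(2n^2)$ | $\lceil\sqrt{\Theta/h}\rceil$ | $h/\Theta$ |
| the preceding times in reverse order | $\lceil\sqrt{\Theta/h}\rceil$ | $\sqrt{h/\Theta}$ |

For a linear semigroup the means commute, so the last two rows produce the same point. The difference between them is a purely nonlinear effect.

**Example 5.2.** For the semigroup constructed in Theorem 4.2,
$$\Delta_h(x_N)\le\rho h,\qquad\Delta_h(M_sx_N)\ge\frac{\rho\sqrt{hs}}{128}.$$
Thus one mean of length $s>192^2h$ can multiply the residual by at least $\sqrt{s/h}/128$. In particular, the rates above cannot be deduced from monotonicity of $\Delta_h$ along the iteration.

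## 6. Conclusions

For nonexpansive semigroups with a common fixed point in Hilbert spaces, we found the worst-case order of the last-iterate residual of iterated integral means in three regimes. Times bounded by $h$ give the Brezis–Lions rate without any regularity condition. Unrelaxed means with nondecreasing times cannot improve on $\sqrt{h/\Theta}$, whereas the decreasing times $\Theta/(2n^2)$ attain the optimal order $h/\Theta$. We have not determined the best constants, the exact order for arbitrary unbounded schedules, or a rate for the variational inequality residual of the algorithm in [3].
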